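# Restricted Mesh Deformations: Total Nonholonomy and Convergence without Mesh Degeneration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the restricted mesh deformations which Etling, Herzog, Loayza and Wachsmuth introduced for shape optimization. These are the elastic displacements caused by normal boundary forces. They were observed to preserve mesh quality and conjectured to form the tangent spaces of a discrete shape manifold. We disprove the conjecture. On every triangulated disc satisfying a mild combinatorial condition, their Lie brackets generate all vertex motions at almost every mesh. We then prove that the restricted gradient method succeeds nevertheless. In two dimensions, whenever the continuous gradient method converges to a nondegenerate optimal shape, the restricted method converges on all sufficiently fine meshes. Its rate is linear and independent of the mesh size, and all its iterates are uniformly shape regular.

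## 1. Introduction

Many methods for PDE-constrained shape optimization use one mesh both to solve the state equation and to represent the unknown domain. Each iteration converts the shape derivative into a vector field, commonly by linear elasticity [16], and moves the vertices along it. The weak point is the quality of the mesh. Since the discrete objective depends on the interior vertices, it can be lowered by distorting cells without improving the shape.

Etling, Herzog, Loayza and Wachsmuth [9] suggested a remedy which needs neither remeshing nor a penalty. They project the shape gradient onto the displacements generated by normal boundary forces. In their experiments the resulting method converges to high accuracy and the cells keep their shape. They give no convergence proof. They close with the conjecture that their stationarity condition is the optimality condition on a discrete shape manifold, whose tangent spaces are the restricted deformations. Such a manifold would confine the mesh and could thus explain the experiments.

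Later work secures mesh quality by changing the problem, through penalties and complete metrics [12] or through constraints [2]. For steepest descent in $W^{1,\infty}$ on a fixed triangulation, Deckelnick, Herbert and Hinze [5] obtain stationary accumulation points under the assumption that the inverse Jacobians stay bounded; see [6] for the method in function space. Error estimates for shape gradient flows hold on bounded time intervals [10, 11]. Error estimates for optimal shapes are known for star-shaped and graph parametrizations [8, 14]. None of these results controls an unpenalized moving mesh over infinitely many iterations.

### Our Contribution

We address both the conjecture and the convergence question for linear elements in the plane.

1. **There is no discrete shape manifold** (Theorem 3.2). Starting from almost any mesh, restricted deformations reach all nearby meshes, and they conserve no quantity whatsoever. Path dependence of elastic mesh motion is known from computations in fluid–structure interaction [18]. We show that it is as strong as possible, even when only normal forces are applied.
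2. **The restricted gradient method converges without mesh degeneration** (Theorem 5.2). The discrete deformations follow the continuous ones in $W^{1,\infty}$, uniformly over all iterations. The number of iterations needed for a given tolerance is bounded independently of the mesh size. To our knowledge, this is the first theorem for such a method in which shape regularity of all iterates, uniformly in the mesh size, is a conclusion.

Section 2 fixes the notation, and Section 3 treats the conjecture. Section 4 proves an approximate Hadamard structure theorem for the discrete problem, which Section 5 uses in the convergence proof. Section 6 concludes.

The convergence theorem concerns constant step sizes and optimal shapes with an $H^{1/2}$-coercive Hessian. The particular test problem of [9] lacks this coercivity, while Example 5.3 shows that a variant with a volume term has it. The first result does not depend on the objective.

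## 2. Preliminaries

Given smooth functions $f$ and $j$, we consider the following problem for bounded domains $\Omega\subset\mathbb R^2$:
$$
\text{Minimize}\quad J(\Omega)=\int_\Omega j(x,u)\,dx\quad\text{s.t.}\quad -\Delta u=f\ \text{ in }\Omega,\quad u=0\ \text{ on }\partial\Omega .
$$
The adjoint state $p\in H_0^1(\Omega)$ solves $-\Delta p=-j_u(x,u)$. On regular domains, Hadamard's formula reads
$$
J'(\Omega;V)=\int_{\partial\Omega}g\,V\cdot\nu\,ds,\qquad g=j(x,0)-\partial_\nu u\,\partial_\nu p .
$$
We write $a^\perp=(a_2,-a_1)$ and orient the unit tangent $\tau$ so that the outer normal is $\nu=\tau^\perp$.

Fix $\mu>0$, $\lambda>-\mu$ and $\delta>0$, and put $\sigma(G)=\mu(G+G^\top)+\lambda\operatorname{tr}(G)I$. The elasticity and normal force operators are
$$
\langle EV,W\rangle=\int_\Omega\sigma(DV):DW+\delta\,V\cdot W\,dx,\qquad \langle NF,W\rangle=\int_{\partial\Omega}F\,W\cdot\nu\,ds .
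$$
On a mesh $\Omega_h$, we discretize $u,p,V,F$ by continuous, piecewise linear functions, with hat functions $\varphi_i$. This yields $J_h$, $E_h$ and $N_h$. The space of *restricted deformations* is $\operatorname{im}(E_h^{-1}N_h)$, and its $E_h$-orthogonal complement is $Z_h=\ker N_h^*$.

Let $V^{\rm res}$ be the $E_h$-orthogonal projection of $V^{\rm grad}=-E_h^{-1}J_h'$ onto the restricted deformations. The *restricted gradient method* with step size $\alpha$ is
$$
\Omega_h^{k+1}=(\mathrm{id}+\alpha V^{\rm res})(\Omega_h^k). \tag{2.1}
$$
It seeks a mesh with $V^{\rm res}=0$.

## 3. Investigation of the Restricted Deformations

Let $\mathcal T$ be an oriented triangulated disc with $n$ vertices, $m$ of them on the boundary. The vertex positions $x$ which give a positively oriented planar mesh form an open semialgebraic set $\mathcal M\subset\mathbb R^{2n}$. Each vector $F$ of nodal values defines a vector field $X_F(x)=E_h(x)^{-1}N_h(x)F$ on $\mathcal M$.

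A *restricted path* is a piecewise smooth path whose velocity is a restricted deformation. A *chord* is an interior edge joining two boundary vertices.

**Assumption 3.1.** The disc $\mathcal T$ has no chord, $m\ge6$, and the endpoints of at least one boundary edge have only one common neighbor.

This holds, for instance, after one uniform refinement of any triangulated disc in which no cell has two boundary edges.

**Theorem 3.2.** *Under Assumption 3.1, there is a proper algebraic subset $\Sigma\subset\mathbb R^{2n}$ such that the fields $X_F$ and their iterated Lie brackets span $\mathbb R^{2n}$ at every $x\in\mathcal M\setminus\Sigma$. Consequently:*

*(a) Every submanifold of $\mathcal M$ of dimension less than $2n$ whose tangent spaces contain the restricted deformations lies in the null set $\Sigma$.*

*(b) Every $C^1$ function on an open subset of $\mathcal M$ which is constant along restricted paths is locally constant.*

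*(c) Any two meshes in a connected open set $U\subset\mathcal M\setminus\Sigma$ are joined by a restricted path in $U$. This applies to each of the finitely many components of $\mathcal M\setminus\Sigma$.*

By (a), the manifold conjectured in [9] passes through almost no mesh. Stationary meshes are no exception. Indeed, for $j=u$ the derivative $J_h'$ is linear in $f$, so any given mesh satisfies $V^{\rm res}=0$ for all $f$ in a subspace of codimension at most $m$. By (c), a restricted path can displace one interior vertex and return all others to their positions.

The proof is an induction by edge contraction, a scheme we borrow from rigidity theory [20]. We use signed cell areas, so that $x$ may range over all of $\mathbb R^{2n}$. Then $E_h=K(x)+\delta M(x)$, where the stiffness matrix $K$ is rational and homogeneous of degree zero, and the mass matrix $M$ is linear in the areas. The matrix $N_h$ is linear in $x$. The word *generic* means outside a proper algebraic subset.

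### 3.1. Reduction to a Triangle

For a set $B$ of *marked* boundary vertices, let $\mathcal F_B$ be the space of edgewise linear boundary functions which may jump at $B$ only. We contract an edge $vw$ by identifying $v$ with $w$ and deleting the cells which contain both, called *thin*. This produces a triangulated disc $\mathcal T'$ in the following two cases, provided that every common neighbor of $v$ and $w$ spans a cell with them.

- **Type I.** The vertex $v$ is interior, $w$ is on the boundary, and $w$ or one of its boundary neighbors is marked. We put $B'=B$.
- **Type II.** The edge $vw$ is on the boundary, which has at least four vertices. We put $B'=(B\setminus\{v\})\cup\{w\}$.

In both cases, restriction to the surviving edges maps $\mathcal F_B$ onto $\mathcal F_{B'}$.

**Lemma 3.3.** *Such contractions lead from $(\mathcal T,\emptyset)$, through discs without chords, to a single triangle with three marked vertices. In each of these discs, the cell areas are algebraically independent polynomials in $x$.*

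*Proof.* A contraction of type II creates no chord, since each interior edge keeps an interior endpoint.

Next let $ww'$ be a boundary edge, where $w$ is marked or has a marked boundary neighbor. Suppose that $ww'$ lies on a 3-cycle bounding a disc $\Delta$ which is not a cell. Among the 3-cycles through $w$ in $\Delta$ which do not bound a cell, choose an innermost one. Then $w$ has a neighbor $v$ strictly inside it, and by minimality every 3-cycle through $vw$ bounds a cell. Hence $vw$ admits a contraction of type I. No chord arises, because all neighbors of $v$ lie in $\Delta$, and the boundary vertices of $\mathcal T$ in $\Delta$ are pairwise joined by boundary edges. After finitely many such steps, every 3-cycle through $ww'$ bounds a cell. We call this *clearing* $ww'$.

Now contract the edge from Assumption 3.1 to a marked vertex $b_1$. Clear and contract the edge between the next two boundary vertices to obtain $b_2$, and repeat this to obtain $b_3$. Here we use $m\geq 6$. While more than three boundary vertices remain, clear and contract the edge following $b_3$. Finally clear any boundary edge. Since the boundary is now a 3-cycle, a single triangle remains.

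For the last claim, we show by reverse induction that the Jacobian of the areas is surjective somewhere. This is clear for a triangle. For a contraction, write $x=(x',x_w+y)$, where $x'$ is a configuration of $\mathcal T'$. A thin cell $T$ with third vertex $a$ has area
$$
\ell_T(y)=\nu_T\cdot y,\qquad \nu_T=\pm\tfrac12t_T^\perp,\qquad t_T=x_a-x_w .
$$
These one or two linear forms are independent for generic $x'$. At $y=0$ the Jacobian is block triangular, and its diagonal blocks are these forms and the Jacobian for $\mathcal T'$. ∎

Thus a rational function of the areas is generically nonzero as soon as it is nonzero for some positive *weights* substituted for the areas. In particular, $M$ is generically invertible. So is $E_h$, since $E_h(\rho x)=K(x)+\delta\rho^2M(x)$.

We call $(\mathcal T,B)$ *controllable* if the fields $X_F$, $F\in\mathcal F_B$, and their brackets span the tangent space at some, and hence at generic, $x$. By the same scaling, this property does not depend on $\delta>0$.

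### 3.2. The Contracted System

Fix one of the contractions from Lemma 3.3. We use coordinates $(x',y)$ with $x_v=x_w+\varepsilon y$ and let $\varepsilon\to0$. A dot denotes the derivative along $X_F$.

On a thin cell $T$, the gradient $G_T$ of the deformation is given by $G_Ty=\dot y$ and $G_Tt_T=\dot t_T$. Moreover, $|T|=\varepsilon\ell_T$ and $|T|\nabla\varphi_v=\nu_T$. We test $E_hV=N_hF$ first with the fields on $\mathcal T'$, that is, those with equal values at $v$ and $w$. To these equations the thin cells contribute $O(\varepsilon)$. Then we test with $\varphi_v$. At $\varepsilon=0$ we obtain
$$
\dot x'=X_F'(x'),\qquad \sum_{T\text{ thin}}\sigma(G_T)\nu_T=R(x')F. \tag{3.1}
$$
Here primes refer to $\mathcal T'$. The vector $RF\in\mathbb R^2$ is the load at $v$, minus the force at $v$ which $X_F'$ produces in the cells that are not thin.

The coefficient of $\dot y$ in (3.1) is
$$
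A(y)=\sum_{T\text{ thin}}\frac{A_T}{\ell_T(y)},\qquad A_T=\mu|\nu_T|^2I+(\mu+\lambda)\nu_T\nu_T^\top .
$$
It is positive definite where all $\ell_T>0$, and hence generically invertible. Therefore the fields $X_F$ extend analytically to $\varepsilon=0$ at generic points. If their brackets have full rank there, then $(\mathcal T,B)$ is controllable.

We now regard all quantities as rational functions of $\delta$ and expand them at infinity. Let $P$ be the $L^2$ projection onto the functions on $\mathcal T'$, where thin cells have weight zero. From $\delta X_F'=(M')^{-1}N'F+O(\delta^{-1})$ we get
$$
RF=R_\infty F+O(\delta^{-1}),\qquad R_\infty F=\oint F\,\zeta\,\nu\,ds,\qquad \zeta=\varphi_v-P\varphi_v ,
$$
with the integral taken over the surviving boundary edges. Hence the limit of $\delta X_F$ has the form
$$
\dot x'=O(1),\qquad \dot y=\delta\,Y_{R_\infty F}+O(1),\qquad Y_\eta(y)=A(y)^{-1}\eta, \tag{3.2}
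$$
and its first component does not depend on $y$.

**Lemma 3.4.** *For generic $x'$, the map $R_\infty:\mathcal F_B\to\mathbb R^2$ is onto.*

*Proof.* A disc without chords, other than a single triangle, has the following property:
$$
\text{for a boundary vertex } b, \text{ every other vertex lies in a cell not containing } b. \tag{3.3}
$$
Indeed, an interior neighbor of $b$ lies in at least three cells, two of which contain $b$. A neighbor on the boundary lies in at least two cells, one of which contains $b$.

Let $b\in\{v,w\}$ be on the boundary. Since $P$ fixes $\varphi_v+\varphi_w$, we have $\zeta=\pm(\varphi_b-P\varphi_b)$. Give the cells at $b$ weights tending to zero and all other cells weight one. Then $\|P\varphi_b\|_{L^2}\le\|\varphi_b\|_{L^2}\to0$. By (3.3), all nodal values of $P\varphi_b$ tend to zero, as its values at $v$ and $w$ agree. Consequently, for each surviving boundary edge $e=bb'$, the vectors
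$$
\int_e\varphi_b\zeta\nu\,ds=\frac{2\zeta_b+\zeta_{b'}}6\,|e|\nu_e,\qquad
\int_e\varphi_{b'}\zeta\nu\,ds=\frac{\zeta_b+2\zeta_{b'}}6\,|e|\nu_e
$$
are generically nonzero.

Let $\nu_\pm$ be the normals of the two boundary edges of $\mathcal T'$ at $w$. They are generically independent. For type II, the forces $\varphi_v$ and $\varphi_w$ give nonzero multiples of $\nu_-$ and $\nu_+$. For type I, the force $\varphi_w$ gives a combination of $\nu_\pm$ with two nonzero coefficients. One half of the hat function at the marked vertex gives a nonzero multiple of just one of them. ∎

### 3.3. The Induction Step

**Proposition 3.5.** *If $(\mathcal T',B')$ is controllable, then so is $(\mathcal T,B)$.*

*Proof.* Otherwise the brackets of the fields (3.2) have deficient rank for all $x',y,\delta$. They are then annihilated by a nonzero 1-form $\omega=\beta\cdot dx'+\xi\cdot dy$ with coefficients polynomial in $(x',y,\delta)$. Since $(\mathcal T',B')$ is controllable, $\xi\ne0$.

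A bracket of length $k$ has $x'$-component $O(1)$. Its $y$-component is $\delta^k$ times the corresponding bracket of the fields $Y_\eta$, up to $O(\delta^{k-1})$. By Lemma 3.4, every $\eta\in\mathbb R^2$ occurs.

Fix a thin cell $T$ and write $\ell=\ell_T$, $t=t_T$. Near a generic point of the line $\ell=0$ we have $Y_\eta=\ell A_T^{-1}\eta+O(\ell^2)$. So there are two such fields $Y=\ell\nu_T/|\nu_T|^2+O(\ell^2)$ and $\tilde Y=\ell t+O(\ell^2)$. Since $\nu_T\cdot t=0$, induction gives
$$
\operatorname{ad}_Y^k\tilde Y=\ell t+O(\ell^2)\qquad\text{for all }k. \tag{3.4}
$$
For type II there is only one thin cell, and the remainders vanish.

*Type I.* Fix a generic $x'$ and let $\xi_0(y)$ be the leading coefficient of $\xi$ in $\delta$. Comparing powers of $\delta$ shows that $\xi_0$ annihilates all sufficiently long brackets of the $Y_\eta$. These span an ideal $\mathfrak h$ of the Lie algebra $\mathfrak g$ generated by the $Y_\eta$, and $\mathfrak h\ne0$ by (3.4).

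Near a generic $y$, the ideal therefore spans a line field $\ker ds$, for some analytic function $s$. Since $\mathfrak h$ is an ideal, $\mathfrak g$ projects to a Lie algebra of vector fields in the variable $s$. This algebra is nilpotent, and it is nonzero because the $Y_\eta$ span the plane. Its center thus contains a nonzero field, which becomes $\partial_s$ after a local reparametrization. Then every $Y_\eta s$ is constant, say $Y_\eta s=\pi\cdot\eta$ with $\pi\ne0$. It follows that
$$
ds=\sum_T\frac{A_T\pi\cdot dy}{\ell_T(y)},\qquad
0=d(ds)=-\mu\sum_T\frac{|\nu_T|^2\det(\nu_T,\pi)}{\ell_T(y)^2}\,dy_1\wedge dy_2 .
$$
Hence $\pi$ is parallel to both of the independent vectors $\nu_T$, a contradiction.

*Type II.* Put $q=|t|^2$. We have $\dot\ell/\ell=\operatorname{tr}G_T$ and $\dot q=2t\cdot G_Tt$. Multiplying the second equation of (3.1) by $\nu_T$ therefore gives
$$
\dot s=\frac{4\,\nu_T\cdot RF}{q}\qquad\text{for}\quad s=(2\mu+\lambda)\log|\ell|-\mu\log q .
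$$
The right-hand side depends on $x'$ only.

We claim that the brackets of the system for $(x',s)$ have full rank generically. If not, they span $\ker(ds-\theta)$ for a rational 1-form $\theta$ in $x'$. This distribution is involutive, so
$$
d\theta=0,\qquad \theta(X_F')=4\,\nu_T\cdot RF/q. \tag{3.5}
$$
We refute (3.5) by taking residues on the complex hyperplane $Q=\{t_1+it_2=0\}$, on which $q$ vanishes.

Let $a$ be the third vertex of $T$, and let $\psi$ be the $L^2$ representer on $\mathcal T'$ of $\varphi\mapsto\varphi(a)-\varphi(w)$. For fixed $\delta$ and $\rho\to\infty$, homogeneity gives
$$
(X_F'q)(\rho x')\to\frac2\delta\,t\cdot\oint F\psi\,\nu\,ds,\qquad
(\nu_T\cdot RF)(\rho x')=\rho^2\,\nu_T\cdot R_\infty F+O(1). \tag{3.6}
$$
The first limit is generically nonzero for $F=\varphi_v$. To see this, give the cells of $\mathcal T'$ at $w$ weight $\epsilon\to0$ and the others weight one. The vertex $a$ is interior since there are no chords, so (3.3) applies to $\mathcal T'$. It shows that $\epsilon\psi$ tends to a nonzero multiple of $\varphi_w$. Also, $t$ is generically not parallel to the surviving boundary edge at $v$.

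Consider the complex configurations at which the areas are nonzero, $M'$ is invertible, $R_\infty$ is onto, and this limit is nonzero. They form a nonempty Zariski open set. It is invariant under $GL_2(\mathbb C)$, which multiplies all areas by the determinant and all vectors $\nu\,ds$ by the cofactor matrix. Hence it meets $Q$. At generic points of $Q$, therefore, $X_F'$ and $R$ are holomorphic and $X'_{\varphi_v}q\ne0$.

Near such a point, Laurent expansion of the closed form $\theta$ gives $\theta=c\,dq/q+d\phi$, with $c$ constant and $\phi$ meromorphic. A pole of $\phi$ along $Q$ would give $\theta(X'_{\varphi_v})$ a pole of order at least two, which (3.5) excludes. Thus
$$
4\,\nu_T\cdot RF=c\,X_F'q\qquad\text{for all }F
$$
on an open part of $Q$, and by rationality generically on $Q$. Now (3.6) yields $\nu_T\cdot R_\infty F=0$ for all $F$, although $R_\infty$ is onto. This proves the claim.

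Finally, use the coordinates $(x',s,\kappa)$ with $\kappa=t\cdot y$. By the claim, $\omega$ has a nonzero $d\kappa$-coefficient. All brackets of the fields (3.2) have $x'$-component $O(1)$ and $s$-component $O(\delta)$, since these components depend on $x'$ only. By (3.4), for every $k$ one of them has $\kappa$-component $\delta^{k+1}\ell q+O(\delta^k)$. For large $k$, the form $\omega$ cannot annihilate it. ∎

*Proof of Theorem 3.2.* On a triangle with three marked vertices, $N_h$ is a $6\times6$ matrix. It is invertible, since an affine field tangent to all three edges vanishes. So this triangle is controllable, and Lemma 3.3 and Proposition 3.5 give the main assertion.

Part (a) holds because brackets of tangent fields are tangent. Part (c) is the Chow–Rashevskii theorem [15]: if the brackets span everywhere on a connected manifold, then any two points are joined by a path tangent to the distribution. The number of components is finite since $\mathcal M\setminus\Sigma$ is semialgebraic. Part (b) follows from (c), since the gradient vanishes on a dense set. ∎

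## 4. A Discrete Hadamard Structure Theorem

Since the restriction does not confine the mesh, its success must be due to the particular steps which the method takes. We first show that, on good meshes, the projection changes the gradient by less than the discretization error $O(h)$. For a fixed smooth test field, superconvergence of the discrete shape derivative is known from [13]. We need a bound which is uniform over the $H^1$ unit ball of $Z_h$.

### 4.1. Continuous Setting

Fix a bounded $C^\infty$ domain $\Omega^0$ with boundary $\Gamma$, and let $X=C^{3,1/2}(\overline{\Omega^0})^2$. We write $\|\cdot\|_{1,s}$ for the $W^{1,s}(\Omega^0)$ norm and $\|\cdot\|=\|\cdot\|_{1,2}$. Given an orientation-preserving embedding $\Phi$, we pull all quantities on $\Phi(\Omega^0)$ back to $\Omega^0$. With $z=(u,p)$, let
$$
\mathcal L(\Phi,z)=\int_{\Omega^0}\big[j(\Phi,u)+D\Phi^{-\top}\nabla u\cdot D\Phi^{-\top}\nabla p-f(\Phi)\,p\big]\det D\Phi\,dx,
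$$
and let $a_\Phi$ be the pull-back of the elasticity form. The state, the adjoint state and the negative shape gradient $V=V(\Phi)$ form the solution $y=(z,V)$ of
$$
\mathcal L'(\Phi,z)[W,\chi]+a_\Phi(V,W)=0\qquad\forall\,W\in (H^1)^2,\ \chi\in(H^1_0)^2. \tag{4.1}
$$
By Schauder theory and the implicit function theorem, $y\in C^{3,1/2}$ depends smoothly on $\Phi\in X$.

In this section, $\Phi$ ranges over a compact set $\mathcal K\subset X$ of such embeddings, and constants are uniform on $\mathcal K$. When a single $\Phi$ is considered, we may transport everything to $\Phi(\Omega^0)$ and assume $\Phi=\mathrm{id}$. The form $\mathcal B=\mathcal L''(\Phi,z)$ has bounded coefficients and is thus bounded on $H^1$.

**Lemma 4.1.** *Let $\Phi=\mathrm{id}$, let $e$ be a Lipschitz vector field, and let $\zeta\in(H_0^1)^2$. For $W\in(H^1)^2$ with $W\cdot\nu=0$ on $\Gamma$, we have*
$$
\mathcal B[(e,\zeta),(W,Dz\,W)]=\int_\Gamma g\,W\cdot(\partial_\tau e)^\perp ds .
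$$

*Proof.* By density we may take $e,\zeta,W\in C^2$. The flow of $W$ preserves the domain, and $\mathcal L$ is invariant under composition with it. Hence $\mathcal L'(\Psi,w)[D\Psi\,W,Dw\,W]=0$ for all $(\Psi,w)$. Differentiation at $(\mathrm{id},z)$ in the direction $(e,\zeta)$ shows that the left-hand side in the lemma equals $-\mathcal L'(\mathrm{id},z)[De\,W,D\zeta\,W]$. Since $D\zeta\,W$ vanishes on $\Gamma$, Hadamard's formula turns this into $-\int_\Gamma g\,(W\cdot\tau)\,\nu\cdot\partial_\tau e\,ds$, which is the right-hand side. ∎

### 4.2. Discretized Setting

Let $\Omega_h^0$ be a shape regular, quasi-uniform family of meshes whose boundaries interpolate $\Gamma$. From now on $h$ is sufficiently small and $L=|\log h|$. We write $a\lesssim b$ if $a\le CL^Cb$.

There are homeomorphisms $\Omega_h^0\to\Omega^0$ which fix the vertices and differ from the identity by $O(h)$ in $W^{1,\infty}$; see [7]. They lift the finite element spaces to $S_h\subset H^1(\Omega^0)$ and $S_{h,0}\subset H_0^1(\Omega^0)$. A mesh is now an embedding $\Phi_h\in S_h^2$. Its discrete solution $y_h=(z_h,V^{\rm grad})$ is exactly the Galerkin solution of (4.1) with $\Phi_h$ in place of $\Phi$.

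Let $I_h$ denote nodal interpolation. We use the standard inverse estimates [4], including $\|w\|_{L^\infty}\le CL^{1/2}\|w\|$ for $w\in S_h$. For $\omega\in C^2$ and $w\in S_h$ we also use
$$
h^{-1}\|\omega-I_h\omega\|_{L^\infty}+\|\omega-I_h\omega\|_{1,\infty}\le Ch\|\omega\|_{C^2},\qquad
\|\omega w-I_h(\omega w)\|\le Ch\|\omega\|_{C^2}\|w\|. \tag{4.2}
$$

The Scott–Zhang projection [17] is uniformly bounded in each $W^{1,s}$ and preserves discrete boundary values. Hence $S_h$ and $S_{h,0}$, with the $W^{1,s}$ norms, are complex interpolation scales uniformly in $h$, and so are their duals. Shneiberg's theorem [1, Appendix A] states that a bounded operator between two such scales which is invertible at an interior parameter is invertible at nearby parameters. The neighborhood and the new bound depend only on the given parameter and bounds. Consequently there is $r_0\in(2,4]$ such that the Galerkin operators of the pulled-back Laplace and elasticity forms are uniformly invertible in $W^{1,s}$ for $2\le s\le r_0$.

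Let $\mathcal R_y$ and $\mathcal R_\Phi$ be the Galerkin restrictions of the partial derivatives of (4.1) at $(\Phi,y(\Phi))$. The operator $\mathcal R_y$ is block triangular with those forms on its diagonal, so it is uniformly invertible as well. Let $A_h(\Phi)$ be the $V$-component of $\mathcal R_y^{-1}\mathcal R_\Phi$. As operators on $(S_h^2,\|\cdot\|_{1,s})$, $2\le s\le r_0$, we then have
$$
\|A_h(\Phi)\|\le C,\qquad \|A_h(\Phi)-A_h(\Psi)\|\le C\|\Phi-\Psi\|_X\qquad(\Phi,\Psi\in\mathcal K). \tag{4.3}
$$

An $H^1$ error of order $h$ just fails to control the mesh in $W^{1,\infty}$. We therefore fix $r\in(2,r_0]$, put $\gamma=\frac12-\frac1r$, and equip $S_h$ with the norm
$$
|w|_h=\inf\big\{\|w_1\|_{1,r}+h^{-\gamma}\|w_2\| : w=w_1+w_2,\ w_i\in S_h\big\}.
$$
Operators bounded in both $W^{1,r}$ and $H^1$ are bounded in this norm.

Let $U_h$ be the union of the cells touching $\Gamma$, whose area is $O(h)$. If $|w|_h\le h$, then Sobolev's and Hölder's inequalities and inverse estimates, applied to $w_1$ and $w_2$, give
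$$
\begin{gathered}
\|w\|+\|w\|_{L^\infty}\le Ch,\qquad \|w\|_{1,\infty}\le Ch^\gamma,\qquad \|w\|_{1,4}^2\le Ch^{1+2\gamma},\\
\|w\|_{H^1(U_h)}\le Ch^{1+\gamma},\qquad \|\partial_\tau w\|_{L^2(\Gamma)}\le Ch^{1/2+\gamma}.
\end{gathered} \tag{4.4}
$$
Interpolation errors of $C^2$ functions obey the same bounds.

We call $\Phi_h$ *close to* $\Phi$ if $|\Phi_h-I_h\Phi|_h\le hL^2$. By (4.4), such maps $\Phi_h$ are uniformly bi-Lipschitz embeddings.

**Lemma 4.2.** *If $\Phi_h$ is close to $\Phi$, then $|y_h-I_hy|_h\lesssim h$ and*
$$
\big|V^{\rm grad}-I_hV(\Phi)+A_h(\Phi)(\Phi_h-I_h\Phi)\big|_h\le Ch .
$$

*Proof.* Let $\tilde y$ be the Galerkin solution of the linearization of (4.1) about $(\Phi,y)$, evaluated at $\Phi_h$. By (4.2) and stability in $W^{1,r}$,
$$
\|\tilde y-I_hy+\mathcal R_y^{-1}\mathcal R_\Phi(\Phi_h-I_h\Phi)\|_{1,r}\le Ch .
$$
In particular, $|\tilde y-I_hy|_h\lesssim h$. By Taylor's formula and (4.4), the residual of $(\Phi_h,\tilde y)$ in the nonlinear Galerkin system has $H^1$ dual norm at most
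$$
C\|(\Phi_h-\Phi,\tilde y-y)\|_{1,4}^2\lesssim h^{1+2\gamma}.
$$
The equations for $u_h$, $p_h$ and $V^{\rm grad}$ are linear and uniformly coercive in their own unknowns. Treating them in this order, we obtain $\|y_h-\tilde y\|\lesssim h^{1+2\gamma}$. At each stage, an inverse estimate bounds the preceding unknowns in $W^{1,\infty}$. Hence $|y_h-\tilde y|_h\le h$, and both claims follow. ∎

Next we examine the space $Z_h$. It is given by
$$
Z_h(\Phi_h)=\Big\{Z\in S_h^2:\int_\Gamma F\,Z\cdot n_h\,ds=0\ \ \forall F\in S_h\Big\},\qquad n_h=(\partial_\tau\Phi_h)^\perp .
$$
Extend the normal $\nu$ of $\Phi(\Omega^0)$ to a $C^2$ field. Let $T_h(\Phi)$ consist of all $W\in S_h^2$ with $W\cdot\nu=0$ at the boundary vertices.

**Lemma 4.3.** *Let $\Phi_h$ be close to $\Phi$.*

*(a) There is a linear bijection $W\mapsto W-Y$ from $T_h(\Phi)$ onto $Z_h(\Phi_h)$ such that $Y$ is supported in $U_h$ and*
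$$
\|Y\|+h^{-1/2}\|Y\|_{L^2(\Gamma)}\lesssim h^\gamma\|W\|.
$$

*(b) For every mesh $\Psi_h$ and every $Z\in Z_h(\Psi_h)$, we have*
$$
\operatorname{dist}_{H^1}(Z,Z_h(\Phi_h))\lesssim h^{-1}\|\Phi_h-\Psi_h\|\,\|Z\|.
$$

*Proof.* Let $\Phi=\mathrm{id}$. Let $\mathcal Y_h$ consist of the discrete fields which vanish at the interior vertices and are parallel to $\nu$ at the boundary vertices. Then $S_h^2=T_h\oplus\mathcal Y_h$.

For $Y\in\mathcal Y_h$, the function $F=I_h(Y\cdot\nu)$ has an $L^2(\Gamma)$ norm comparable to that of $Y$. Since $n_h\to\nu$ uniformly, we have $\int_\Gamma F\,Y\cdot n_h\,ds\ge c\|Y\|^2_{L^2(\Gamma)}$. Counting dimensions gives $S_h^2=Z_h\oplus\mathcal Y_h$. In this splitting, the $\mathcal Y_h$-component $Y$ of any $W$ satisfies
$$
h^{1/2}\|Y\|\le C\|Y\|_{L^2(\Gamma)}\le C\sup_{F}\frac{\int_\Gamma F\,W\cdot n_h\,ds}{\|F\|_{L^2(\Gamma)}} .
$$
For $W\in T_h$, (4.2) and (4.4) bound the supremum by
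$$
\|W\cdot\nu\|_{L^2(\Gamma)}+\|W\|_{L^\infty}\|n_h-\nu\|_{L^2(\Gamma)}\lesssim h^{1/2+\gamma}\|W\| .
$$
For $W\in Z_h(\Psi_h)$, it is at most $\|W\|_{L^\infty}\|\partial_\tau(\Phi_h-\Psi_h)\|_{L^2(\Gamma)}\lesssim h^{-1/2}\|W\|\,\|\Phi_h-\Psi_h\|$. ∎

Lemma 4.1 has a discrete counterpart. Let $\Phi=\mathrm{id}$ and $W\in T_h$. Then $\chi=I_h(Dz\,W)$ belongs to $S_{h,0}^2$, since $\nabla u$ and $\nabla p$ are normal on $\Gamma$. The field $\tilde W=W-(W\cdot\nu-I_h(W\cdot\nu))\nu$ is tangential, and (4.2) gives $\|W-\tilde W\|+\|\chi-Dz\,\tilde W\|\le Ch\|W\|$. Therefore
$$
\Big|\mathcal B[(e,\zeta),(W,\chi)]-\int_\Gamma g\,W\cdot(\partial_\tau e)^\perp ds\Big|\le Ch\|W\|\big(\|(e,\zeta)\|+\|g\,\partial_\tau e\|_{L^2(\Gamma)}\big). \tag{4.5}
$$

**Theorem 4.4.** *If $\Phi_h$ is close to $\Phi\in\mathcal K$, then $\|V^{\rm grad}-V^{\rm res}\|\lesssim h^{1+2\gamma}$.*

*Proof.* The difference is the Riesz representative of $-J_h'$ on $Z_h$. So it suffices to bound $J_h'(Z)$ for $Z\in Z_h$ with $\|Z\|=1$.

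Let $\Phi=\mathrm{id}$, write $Z=W-Y$ as in Lemma 4.3(a), and choose $\chi$ as above. By Lemma 4.2, both $e=\Phi_h-\mathrm{id}$ and $\zeta=z_h-z$ satisfy (4.4) up to powers of $L$. The discrete state and adjoint equations give $J_h'(Z)=\mathcal L'(\Phi_h,z_h)[Z,\chi]$. By Taylor's formula,
$$
J_h'(Z)=\int_\Gamma g\,Z\cdot\nu\,ds+\mathcal B[(e,\zeta),(W,\chi)]-\mathcal B[(e,\zeta),(Y,0)]+O\big(\|(e,\zeta)\|_{1,4}^2\big).
$$
The last term is $\lesssim h^{1+2\gamma}$. So is the third, which is at most $C\|(e,\zeta)\|_{H^1(U_h)}\|Y\|$.

To the second term we apply (4.5), with an error $\lesssim h^{3/2+\gamma}$. We then replace $W$ by $Z$ in the boundary integral, with an error of at most $C\|Y\|_{L^2(\Gamma)}\|\partial_\tau e\|_{L^2(\Gamma)}\lesssim h^{1+2\gamma}$. Since $n_h=\nu+(\partial_\tau e)^\perp$ and $Z\in Z_h$, what remains is
$$
\int_\Gamma g\,Z\cdot n_h\,ds=\int_\Gamma(g-I_hg)\,Z\cdot n_h\,ds=O(h^2).\qquad∎
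$$

## 5. Convergence of the Restricted Gradient Method

We impose a second-order sufficient condition of the type used in [8].

**Assumption 5.1.** The bounded $C^\infty$ domain $\Omega_*$ satisfies $g=0$ and $j(\cdot,0)>0$ on $\partial\Omega_*$. There is $c_*>0$ such that $J''(\Omega_*;V,V)\ge c_*\|V\cdot\nu\|^2_{H^{1/2}(\partial\Omega_*)}$ for all smooth $V$.

The continuous gradient method is $\Phi^{k+1}=\Phi^k+\alpha V(\Phi^k)$ with $\Phi^0=\mathrm{id}$. We say that it *converges to $\Omega_*$* if the $\Phi^k$ are embeddings which converge in $X$ to an embedding $\Phi^\infty$ with $\Phi^\infty(\Omega^0)=\Omega_*$. The total deformation need not be small. The restricted method (2.1) reads $\Phi_h^{k+1}=\Phi_h^k+\alpha V_k^{\rm res}$ with $\Phi_h^0=I_h\mathrm{id}$.

**Theorem 5.2.** *Under Assumption 5.1 there is $\alpha_0>0$, depending only on $\Omega_*$ and the data, with the following property. Let $0<\alpha\le\alpha_0$, and suppose that the continuous gradient method started at $\Omega^0$ converges to $\Omega_*$. Then there are $h_0,C,\gamma>0$ and $q\in(0,1)$ such that, for all $h\le h_0$ and all $k\ge0$:*

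*(a) The map $\Phi_h^k$ is an embedding, and $\|\Phi_h^k-\Phi^k\|_{1,\infty}\le Ch^\gamma|\log h|$. In particular, the meshes are shape regular uniformly in $h$ and $k$.*

*(b) We have $\|V_k^{\rm res}\|\le Cq^k$, and the meshes converge to a mesh $\Omega_h^\infty$ with $V^{\rm res}=0$.*

*(c) We have $\|\Phi_h^k-\Phi^k\|+\|\Phi_h^k-\Phi^k\|_{L^\infty}\le Ch|\log h|$. The same bound holds for the Hausdorff distance between $\partial\Omega_h^\infty$ and $\partial\Omega_*$.*

*The hypothesis on $\Omega^0$ holds whenever $\Omega^0$ is the image of $\Omega_*$ under a smooth map sufficiently close to the identity in $C^{3,1/2}$.*

**Example 5.3.** Let $j=u+\frac14$ and $f=4|x|^2-3$. On the unit disc we have $\partial_\nu u=\partial_\nu p=\frac12$, so $g=0$. A normal perturbation by the $k$-th Fourier mode changes $\partial_\nu u$ and $\partial_\nu p$ by $-(3+|k|)/2$ and $(1-|k|)/2$ times that mode. The Hessian is therefore the multiplier $(1+|k|)/2$, and Assumption 5.1 holds.

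### 5.1. Continuous Setting

We work on $\Omega_*$, with elasticity form $a$ and corresponding norm $\|\cdot\|_a$. For a closed subspace $S\subset H_0^1$ and $V\in(H^1)^2$, let $\dot z_S\in S^2$ solve the linearized state and adjoint equations
$$
\mathcal B[(V,\dot z_S),(0,\chi)]=0\qquad\forall\chi\in S^2 .
$$
The form $H_S(V,W)=\mathcal B[(V,\dot z_S),(W,0)]$ is symmetric, and it equals $J''$ for $S=H_0^1$. These equations are triangular with coercive diagonal. Hence $|H_S(V,V)|\le\Lambda\|V\|_a^2$ with $\Lambda$ independent of $S$. We put $\alpha_0=1/\Lambda$.

**Lemma 5.4.** *Let $0<\alpha\le\alpha_0$. If the continuous gradient method starts from a map sufficiently close to the identity in $C^{3,1/2}(\overline{\Omega_*})^2$, then it converges to $\Omega_*$ at a geometric rate.*

*Proof.* Let $g(\Phi)\in C^{2,1/2}(\partial\Omega_*)$ and $\mathcal S(\Phi)$ be the pull-backs of $g$ and $E^{-1}N$. They depend smoothly on $\Phi$, and $V(\Phi)=-\mathcal S(\Phi)g(\Phi)$. Since $g(\mathrm{id})=0$, we have $Dg(\mathrm{id})V=\mathcal H(V\cdot\nu)$, where the operator $\mathcal H$ represents $J''$. With $\mathcal NF=(E^{-1}NF)\cdot\nu$, it follows that
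$$
g(\Phi^{k+1})=(I-\alpha\mathcal H\mathcal N)\,g(\Phi^k)+O\big(\|\Phi^k-\mathrm{id}\|_{C^{3,1/2}}\|g(\Phi^k)\|_{C^{2,1/2}}\big).
$$

For $V=E^{-1}NF$, we have $\langle F,\mathcal NF\rangle=\|V\|_a^2$ and $\langle\mathcal H\mathcal NF,\mathcal NF\rangle=J''(V,V)$. The norms $\|F\|_{H^{-1/2}}$, $\|V\|_a$ and $\|V\cdot\nu\|_{H^{1/2}}$ are equivalent. So $\mathcal H\mathcal N$ is self-adjoint on $H^{-1/2}$ for the inner product $\langle\cdot,\mathcal N\cdot\rangle$, with spectrum in some interval $[c,\Lambda]$, $c>0$.

The operators $\mathcal H$ and $\mathcal N$ are composed of smooth multipliers, traces and solution operators of elliptic boundary value problems. They are thus classical pseudodifferential operators of orders $1$ and $-1$; see [3]. If such an operator is invertible between Sobolev spaces matching its order, then its inverse is again pseudodifferential, and both are bounded between the corresponding Hölder spaces [19].

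Hence $I-\alpha\mathcal H\mathcal N$ has spectral radius less than one on $C^{2,1/2}$, and it is a contraction in an equivalent norm. By induction, $g(\Phi^k)$ and the steps decay geometrically, and the iterates stay near the identity. The limit is stationary, and its boundary is a small normal graph over $\partial\Omega_*$. Since $\mathcal H:C^{3,1/2}\to C^{2,1/2}$ is invertible, the inverse function theorem shows that this graph is $\partial\Omega_*$. ∎

### 5.2. Discretized Setting

Let $\mathcal K=\{\Phi^k:0\le k\le\infty\}$, $A_h=A_h(\Phi^\infty)$ and $T_h=T_h(\Phi^\infty)$. Let $P$ be the $a$-orthogonal projection of $S_h^2$ onto the complement of $T_h$.

For fields oscillating on the scale of the mesh, the discrete Hessian need not be close to $J''$. The point of the next proof is that the error has a favorable sign.

**Lemma 5.5.** *The operator $A_h$ is $a$-self-adjoint with norm at most $\Lambda$, and $\|A_h-PA_hP\|_a\le Ch$. There is $c>0$, independent of $h$, such that $a(A_hV,V)\ge c\|V\|_a^2$ for all $V\in\operatorname{im}P$.*

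*Proof.* Let $\Phi^\infty=\mathrm{id}$. Since $V(\Phi^\infty)=0$, we have $a(A_hV,W)=H_{S_{h,0}}(V,W)$. By (4.5) with $g=0$, this is $O(h\|V\|\|W\|)$ for $W\in T_h$. The first assertions follow.

Let $(\dot u,\dot p)$ and $(\dot u_h,\dot p_h)$ be the solutions $\dot z_S$ for $S=H_0^1$ and $S=S_{h,0}$, and let $(\epsilon_u,\epsilon_p)$ be their difference. Expanding the quadratic form $\mathcal B$ gives
$$
a(A_hV,V)=J''(V,V)+2\int\nabla\epsilon_u\cdot\nabla\epsilon_p\,dx+\int j_{uu}\,\epsilon_u^2\,dx .
$$
The function $\dot u_h$ is the Ritz projection of $\dot u$. Thus $\|\epsilon_u\|\le C\|V\|$, and duality gives $\|\epsilon_u\|_{L^2}\le Ch\|V\|$.

On the boundary, $\partial_\nu u\,\partial_\nu p=j(\cdot,0)>0$. So there is a smooth positive function $\beta$ on $\overline{\Omega_*}$ with $\nabla p=\beta\nabla u$ on $\partial\Omega_*$. The shape derivatives $u'=\dot u-\nabla u\cdot V$ and $p'=\dot p-\nabla p\cdot V$ satisfy $\Delta u'=0$ and $\Delta p'=j_{uu}u'$. Hence $p'-\beta u'$ has zero trace and its Laplacian lies in $L^2$, so that $\|p'-\beta u'\|_{H^2}\le C\|V\|$. In the decomposition
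$$
\dot p-\beta\epsilon_u=\beta\dot u_h+(\nabla p-\beta\nabla u)\cdot V+(p'-\beta u'),
$$
each term on the right is within $Ch\|V\|$ of $S_{h,0}$, by (4.2) and this bound. Galerkin orthogonality of $\epsilon_u$ now yields
$$
\int\nabla\epsilon_u\cdot\nabla\epsilon_p\,dx=\int\nabla\epsilon_u\cdot\nabla\dot p\,dx\ge\int\beta|\nabla\epsilon_u|^2dx-Ch\|V\|^2 .
$$
Therefore $a(A_hV,V)\ge c_*\|V\cdot\nu\|_{H^{1/2}}^2-Ch\|V\|^2$.

Finally, let $V\in\operatorname{im}P$. By harmonic extension and the Scott–Zhang projection, there is $w\in S_h$ with the same trace as $I_h(V\cdot\nu)$ and with $\|w\|\le C\|V\cdot\nu\|_{H^{1/2}}+Ch\|V\|$. Since $V-I_h(w\nu)\in T_h$, we have $\|V\|_a\le\|I_h(w\nu)\|_a\le C\|w\|$. Thus $\|V\|\le C\|V\cdot\nu\|_{H^{1/2}}$, which completes the proof. ∎

*Proof of Theorem 5.2.* The last assertion is Lemma 5.4. Applied to $\Phi^k\circ(\Phi^\infty)^{-1}$ for large $k$, that lemma also provides $q\in[1-\alpha c/2,1)$ with $\|\Phi^k-\Phi^\infty\|_X\le Cq^k$. Here $c$ is taken from Lemma 5.5. Let $k_h=O(L)$ be the least index with $q^{k_h}\le h^2$.

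*Step 1: choice of $r$.* Put $G=I-\alpha A_h$. By Lemma 5.5, the eigenvalues of $A_h$ lie in $[-Ch,Ch]\cup[c/2,\Lambda]$. For $k\le k_h$, the operator $G^{k+1}-G^k=-\alpha A_hG^k$ therefore has $H^1$ norm at most $C(h+q^k)\le Cq^{k/2}$. By (4.3), its $W^{1,r_0}$ norm is at most $C^{k+1}$.

By interpolation, there is $r\in(2,r_0]$, independent of $h$, for which its $W^{1,r}$ norm decays geometrically in $k\le k_h$. We use this $r$ in Section 4. Summation shows that the powers $G^k$, $k\le k_h$, are uniformly bounded with respect to $|\cdot|_h$.

*Step 2: the first $k_h$ iterations.* Let $e_k=\Phi_h^k-I_h\Phi^k$, so that $e_0=0$. As long as $\Phi_h^k$ is close to $\Phi^k$, Lemma 4.2 and Theorem 4.4 give
$$
e_{k+1}=Ge_k+\alpha\big(A_h-A_h(\Phi^k)\big)e_k+d_k,\qquad |d_k|_h\le Ch .
$$
By Step 1 and (4.3),
$$
|e_k|_h\le Ckh+C\sum_{i<k}q^i|e_i|_h .
$$
Gronwall's inequality yields $|e_k|_h\le ChL<hL^2$. By induction, this holds for all $k\le k_h$.

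*Step 3: contraction.* Write $V_k=V_k^{\rm res}$. We claim that there is $k_0$, independent of $h$, such that
$$
\|V_{k+1}\|_a\le q\,\|V_k\|_a \tag{5.1}
$$
whenever $k\ge k_0$ and $\Phi_h^k,\Phi_h^{k+1}$ are close to $\Phi^k,\Phi^{k+1}$. Below, $o(1)$ denotes quantities which tend to zero as $k_0\to\infty$ and $h\to0$.

Let $P_k$ be the projection onto the restricted deformations at $\Phi_h^k$. There are fields of rotations $Q_k$ which map the normal for $\Phi^\infty$ to that for $\Phi^k$ on $\Gamma$, with $Q_k\to I$ in $C^2$. The map $W\mapsto I_h(Q_kW)$ takes $T_h$ onto $T_h(\Phi^k)$. Together with Lemma 4.3(a), this shows that $Z_h(\Phi_h^k)$ is the image of $T_h$ under a map $I+o(1)$. The inner products also differ by $o(1)$. Hence $P_k=P+o(1)$, and likewise $P_{k+1}=P+o(1)$.

Next subtract the Galerkin systems (4.1) at $\Phi_h^{k+1}$ and $\Phi_h^k$. By the mean value theorem in integral form, the difference of the solutions satisfies a linear system. By Lemma 4.2 and (4.4), its coefficients differ from those of the linearization at $\Phi^\infty$ by $o(1)$ in $L^\infty$. Therefore
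$$
\|V_{k+1}^{\rm grad}-V_k^{\rm grad}+\alpha A_hV_k\|=o(1)\|V_k\| .
$$

Finally, $\Pi_k=V_k^{\rm grad}-V_k$ belongs to $Z_h(\Phi_h^k)$. Lemma 4.3(b) and Theorem 4.4 give
$$
\|P_{k+1}\Pi_k\|\lesssim h^{-1}\|V_k\|\,h^{1+2\gamma}=h^{2\gamma}\|V_k\| .
$$
Since $V_{k+1}=P_{k+1}V_{k+1}^{\rm grad}$ and $V_k=P_kV_k$, these three facts imply
$$
\|V_{k+1}-P(I-\alpha A_h)PV_k\|=o(1)\|V_k\| .
$$
By Lemma 5.5, the operator $P(I-\alpha A_h)P$ has $a$-norm at most $1-\alpha c<q$. This proves (5.1).

*Step 4: all later iterations.* Let $k\ge k_h$, and suppose that $\Phi_h^i$ is close to $\Phi^i$ for all $i\le k$. The fields $V_i$ with $i\le k_0$ are uniformly bounded by Lemma 4.2. So (5.1) gives $\|V_i\|\le Cq^i$ for all $i\le k$. It follows that $\|e_{k+1}-e_{k_h}\|\le Cq^{k_h}\le Ch^2$, and hence
$$
|e_{k+1}|_h\le ChL+Ch^{2-\gamma}<hL^2,
$$
with constants independent of $k$.

By induction, $|e_k|_h\le ChL$ and $\|V_k\|\le Cq^k$ hold for all $k$. Now (4.2) and (4.4) give (a) and (c). The steps are summable, and the limit mesh is close to $\Phi^\infty$. There $N_h$ is injective, by the proof of Lemma 4.3. Hence $V^{\rm res}$ is continuous at the limit mesh and vanishes there, which proves (b). ∎

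**Remark 5.6.** Steps 1 and 2 apply to the classical gradient method as well. This agrees with the observation in [9] that the two methods initially produce almost the same iterates. The restriction matters in Step 3. It removes the eigenvalues of size $O(h)$, along whose eigenvectors the classical iterates may keep drifting.

## 6. Conclusions

Restricted mesh deformations are not tangent to a discrete shape manifold. At almost every mesh they generate all vertex motions, including the spurious ones. The restricted gradient method nevertheless preserves mesh quality. It follows the continuous method for $O(|\log h|)$ iterations, and a mesh-independent contraction makes all later steps negligible.

Three dimensions remain open. So does convergence in the degenerate case $j(\cdot,0)=0$, which includes the test problem of [9]. The iteration counts reported there grow under mesh refinement, so a mesh-independent rate should not be expected in that case.
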